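\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{rem}[Thm]{Remark}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\oS}{\overline{S}}

\begin{document}

\title{\textbf{Heavy-Ball Momentum Enlarges the Restricted Isometry Range of Hard Thresholding Algorithms}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Heavy-ball-based hard thresholding (HBHT) and its pursuit version (HBHTP) are known to recover $k$-sparse signals when $\delta_{3k}<(\sqrt5-1)/2\approx0.618$ and $\delta_{3k}<1/\sqrt3\approx0.577$, respectively. These guarantees force the momentum parameter $\beta$ to vanish as the bounds are approached. We prove that momentum in fact enlarges the range of recovery. With $\beta=0.1$, HBHT succeeds under $\delta_{3k}<0.6282$ and HBHTP under $\delta_{3k}<0.6$. Without momentum, no constant stepsize attains either bound. For every $\beta\in[0,0.13]$, we determine the optimal bound on $\delta_{4k}$ for HBHT. It is the positive root of $\delta=(1+\beta)(1-\delta^2)$, and it increases from $0.618$ to $0.651$. We also determine the exact bound on $\delta_{3k}$ on a two-dimensional region of parameters. Finally, no choice of parameters takes the bound on $\delta_{3k}$ beyond $\sqrt{2/5}\approx0.6325$ for HBHT or $(3-\sqrt3)/2\approx0.634$ for HBHTP. All guarantees include linear convergence and stability under noise.

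\section{Introduction}

A basic task in compressed sensing is to reconstruct a sparse or nearly sparse signal $x\in\mathbb{R}^n$ from the data $y=Ax+\nu$, where $A$ is an $m\times n$ matrix and $\nu$ is an unknown error. Given a sparsity level $k$, the task is usually modeled as
\begin{equation}\label{model}
\min_z\{\|y-Az\|_2^2:\ \|z\|_0\le k\},
\end{equation}
where $\|z\|_0$ counts the nonzero entries of $z$. Algorithms for \eqref{model} are commonly compared through the restricted isometry constants $\delta_t$ of $A$ \cite{CT} under which their success can be guaranteed.

We begin with the known guarantees for hard thresholding. Iterative hard thresholding (IHT) \cite{BD} succeeds if $\delta_{3k}<(\sqrt5-1)/2$. This was proved by Zhao and Luo \cite{ZL}, who conjectured that the constant is optimal. Their proof rests on a tight estimate for the thresholding operator, see also \cite{SL}. Hard thresholding pursuit (HTP) succeeds if $\delta_{3k}<1/\sqrt3$, as shown by Foucart \cite{F}. Conditions on $\delta_{2k}$ are given in \cite{SZZM,Xie}, and versions with momentum are studied in \cite{JX,KK,SZZM}. The recent analyses in \cite{MZ,MM} use the same tight estimate, and their conditions do not go beyond $(\sqrt5-1)/2$. Other decoders can tolerate larger constants, for example $\delta_{3k}<\sqrt{2/3}$ for $\ell_1$-minimization \cite{CZ}. Our concern is what the hard thresholding iterations themselves achieve.

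The closest work is that of Sun, Zhou, Zhao and Meng \cite{SZZM}. They inserted Polyak's heavy-ball step \cite{P}, with stepsize $\alpha$ and momentum parameter $\beta$, into IHT and HTP, and called the resulting methods HBHT and HBHTP. With $\eta=(\sqrt5+1)/2$, their main theorem \cite[Theorem 3.2]{SZZM} guarantees the success of HBHT when
\begin{equation}\label{old}
\delta_{3k}<\eta-1,\qquad 0\le\beta<\frac{\eta}{1+\delta_{3k}}-1,\qquad
\frac{2(1+\beta)-\eta}{1-\delta_{3k}}<\alpha<\frac{\eta}{1+\delta_{3k}}.
\end{equation}
Their Theorem 3.4 treats HBHTP under $\delta_{3k}<1/\sqrt3$. Both proofs bound the momentum term by the triangle inequality, so both guarantees are strongest at $\beta=0$.

The purpose of this paper is to show that, for the same two algorithms, momentum improves the worst case. For $\alpha>0$ let
\begin{equation}\label{dalpha}
d(\alpha):=\frac{\sqrt{1+4\alpha^2}-1}{2\alpha}
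\end{equation}
be the root in $(0,1)$ of $d=\alpha(1-d^2)$. This function is increasing, and $d(1)=(\sqrt5-1)/2$. We prove the following.
\begin{itemize}
\item HBHT with $(\alpha,\beta)=(1.038,0.1)$ succeeds if $\delta_{3k}<d(1.038)=0.6282\ldots$. This is exact for these parameters. No parameters allow a bound above $\sqrt{2/5}=0.6324\ldots$.
\item For each $\beta\in[0,0.13]$, the best bound on $\delta_{4k}$ for HBHT over all stepsizes is exactly $d(1+\beta)$.
\item For $\alpha\le1$ and $\beta\le\min\{\alpha/6,0.15\}$, the exact bound on $\delta_{3k}$ for HBHT is $d(\alpha)$. At the pair $(0.6,0.1)$ used in the experiments of \cite{SZZM}, this gives $0.468$, whereas \eqref{old} gives $0.030$.
\item HBHTP with $(\alpha,\beta)=(1,0.1)$ succeeds if $\delta_{3k}<0.6$, which is impossible with $\beta=0$.
\end{itemize}

The proofs use Lyapunov functions in which the contribution of a coordinate depends on its membership in the last two supports. Building a Lyapunov function from quadratic inequalities is the dissipativity method, developed for optimization algorithms in \cite{HL,LRP}. We also borrow the homotopy argument of \cite{MR}. Spurious fixed points of IHT were studied in \cite{CaT,LB}, and cycles were used to delimit the smooth heavy-ball method in \cite{GTD,LRP}.

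Section \ref{sec2} contains the notation, the basic inequalities and the algorithms. The guarantees are proved in Section \ref{sec3}, and stability is deduced in Section \ref{sec4}. Section \ref{sec5} gives the upper limits, and Section \ref{sec6} concludes.

\section{Preliminary and algorithms}\label{sec2}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm. For $W\subseteq\{1,\dots,n\}$, the complement is $\overline W$, and $z_W$ agrees with $z$ on $W$ and vanishes elsewhere. The set $\mathcal L_k(z)$ consists of exactly $k$ indices of largest $|z_i|$, with ties broken arbitrarily, and $\mathcal H_k(z)=z_{\mathcal L_k(z)}$. Throughout,
\[
S=\mathcal L_k(x),\qquad \nu'=\nu+Ax_{\oS},\qquad \xi=\|\nu'\|,\qquad E=I-A^TA,
\]
so that $y=Ax_S+\nu'$. Binary quadratic forms are abbreviated as
\[
[c_1,c_2,c_3](X,Y):=c_1X^2+2c_2XY+c_3Y^2 .
\]
Such a form is nonnegative if $c_1,c_3\ge0$ and $c_1c_3\ge c_2^2$. The letters $C$ and $M$ denote positive constants, not always the same, which depend only on $\alpha$, $\beta$ and the assumed bound $\delta$ on the restricted isometry constant.

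\subsection{Basic inequalities}

\begin{Def}\emph{\cite{CT}}
The restricted isometry constant (RIC) $\delta_t$ of $A$ is the least $\delta\ge0$ such that $(1-\delta)\|z\|^2\le\|Az\|^2\le(1+\delta)\|z\|^2$ whenever $\|z\|_0\le t$.
\end{Def}

\begin{Lem}\label{rip}\emph{\cite{F}}
(i) If $|W\cup \mathrm{supp}(z)|\le t$, then $\|(Ez)_W\|\le\delta_t\|z\|$.
(ii) If $|W|\le t$, then $\|(A^T\nu')_W\|\le\sqrt{1+\delta_t}\,\xi$.
\end{Lem}

If $T=\mathcal L_k(u)$, then $S\setminus T$ and $T\setminus S$ have the same cardinality. Hence
\begin{equation}\label{thr}
\|u_{S\setminus T}\|^2\le\|u_{T\setminus S}\|^2 .
\end{equation}

\subsection{Algorithms}

Both algorithms of \cite{SZZM} take parameters $\alpha>0$, $\beta\ge0$ and two initial points $x^0,x^1$, which we assume to be $k$-sparse. For $p\ge1$ they compute
\[
u^p=x^p+\alpha A^T(y-Ax^p)+\beta(x^p-x^{p-1}),\qquad S^{p+1}=\mathcal L_k(u^p),
\]
and then set
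\begin{align*}
\textbf{HBHT:}\quad& x^{p+1}=(u^p)_{S^{p+1}},\\
\textbf{HBHTP:}\quad& x^{p+1}=\arg\min\{\|y-Az\|:\ \mathrm{supp}(z)\subseteq S^{p+1}\}.
\end{align*}
Let $S^0,S^1$ be sets of cardinality $k$ containing the supports of $x^0,x^1$, and put
\[
e^p=x^p-x_S,\qquad \Delta^p=x^p-x^{p-1},\qquad \cE_p=\|e^p\|^2+\|e^{p-1}\|^2,\qquad\gamma=\alpha-1-\beta .
\]
Then
\begin{equation}\label{uh}
u^p-x_S=h^p-\gamma e^p-\beta e^{p-1},\qquad\text{where } h^p:=\alpha Ee^p+\alpha A^T\nu'.
\end{equation}

\begin{Lem}\label{growth}
If $\delta_{3k}\le\delta<1$, then both algorithms satisfy $\|e^{p+1}\|\le C(\sqrt{\cE_p}+\xi)$.
\end{Lem}

\begin{proof}
Let $W=S\cup S^{p+1}$ and $z=(u^p)_{S^{p+1}}$. Since $z$ is a best $k$-term approximation of $(u^p)_W$, we have $\|z-x_S\|\le2\|(u^p-x_S)_W\|$. By \eqref{uh} and Lemma \ref{rip}, this proves the claim for HBHT. For HBHTP it then follows from
\[
\sqrt{1-\delta}\,\|e^{p+1}\|\le\|y-Ax^{p+1}\|+\xi\le\|y-Az\|+\xi\le\sqrt2\,\|z-x_S\|+2\xi.
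\]
\end{proof}

\section{Analysis of HBHT and HBHTP}\label{sec3}

The following lemma converts the decrease of a Lyapunov function into an error bound.

\begin{Lem}\label{seq}
Let $0<\varepsilon<M$. Suppose that a real sequence $\{V_p\}_{p\ge p_0}$ is bounded below and satisfies
\begin{equation}\label{seq1}
|V_p|\le M(\cE_p+\xi^2),\qquad V_{p+1}\le V_p-\varepsilon\cE_p+M\xi^2 .
\end{equation}
Put $\theta=\varepsilon/M$ and $K=(M+\varepsilon)/\theta$. Then
\[
\varepsilon\cE_p\le M(1-\theta)^{p-p_0}\cE_{p_0}+(2K+M)\xi^2 .
\]
\end{Lem}

\begin{proof}
By \eqref{seq1}, $V_{p+1}\le V_p-\theta|V_p|+\theta K\xi^2$. Therefore
\[
V_{p+1}+K\xi^2\le(1+\theta)(V_p+K\xi^2),\qquad V_{p+1}-K\xi^2\le(1-\theta)(V_p-K\xi^2).
\]
The first inequality gives $V_p\ge-K\xi^2$ for all $p$, since otherwise $V_p\to-\infty$. The second, with $K\ge M$, gives $V_p\le M(1-\theta)^{p-p_0}\cE_{p_0}+K\xi^2$. Insert both bounds into $\varepsilon\cE_p\le V_p-V_{p+1}+M\xi^2$.
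\end{proof}

The \emph{pattern} of an index $i$ at step $p$ is the binary word $\pi_-\pi_0\pi_+$ that records whether $i$ belongs to $S^{p-1}$, $S^p$ and $S^{p+1}$. Given $\sigma_+,\sigma_->0$, we assign to an index $i\notin S$ the weight $\chi_i=0$, $\sigma_+$ or $\sigma_-$ if its pattern is $000$, $001$ or $100$, respectively. All other indices have weight $\chi_i=1$. Then
\begin{equation}\label{weights}
\sum_i\chi_i(Ee^p)_i^2\le
\begin{cases}
\delta_{3k}^2\|e^p\|^2&\text{if }\sigma_++\sigma_-=1,\\
\delta_{4k}^2\|e^p\|^2&\text{if }\sigma_+=\sigma_-=1.
\end{cases}
\end{equation}
In the first case, apply Lemma \ref{rip}(i) to the two sets $S\cup S^p\cup S^{p\pm1}$ and average with weights $\sigma_\pm$. In the second case, apply it to their union.

\subsection{Guaranteed performance of HBHT}

\begin{Thm}\label{main}
Let $0\le\delta<d(\alpha)$, and suppose that one of the following holds:
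\begin{itemize}
\item[(a)] $\alpha=1.038$, $\beta=0.1$ and $\delta_{3k}\le\delta$;
\item[(b)] $0<\alpha\le1$, $0\le\beta\le\min\{\alpha/6,\,0.15\}$ and $\delta_{3k}\le\delta$;
\item[(c)] $0\le\beta\le0.13$, $\alpha=1+\beta$ and $\delta_{4k}\le\delta$.
\end{itemize}
Then there are $C>0$ and $\tau\in(0,1)$, depending only on $\alpha,\beta,\delta$, such that for all $x$, $\nu$ and all $k$-sparse $x^0,x^1$, the iterates of HBHT with $y=Ax+\nu$ satisfy
\begin{equation}\label{bound}
\|x^p-x_S\|\le C\tau^{p-1}\big(\|x^1-x_S\|+\|x^0-x_S\|\big)+C\|\nu'\|,\qquad p\ge1 .
\end{equation}
\end{Thm}

We first prove an inequality for a single coordinate. Write $d=d(\alpha)$ and $\lambda=\alpha d$. Then
\begin{equation}\label{lam}
\lambda^2+\lambda=\alpha^2,\qquad d^2=\frac{\lambda}{1+\lambda}.
\end{equation}
In case (a) this gives $0.6521<\lambda<0.6522$, so that $\lambda^2<0.426$, $d^2>0.394$ and $d>0.6282$. We use the following constants.
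\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
&$\omega$&$(a_i,b_i)$, $i\notin S$&$(a_i,b_i)$, $i\in S$&$(\sigma_+,\sigma_-)$&$F$&$\Lambda$\\ \hline
(a)&$0.6$&$(0.16,\,0.1066)$&$(0.06,\,0.0516)$&$(3/4,1/4)$&$1.4034$&$0.1936$\\
(b)&$\alpha/2$&$(0,0)$&$(0,0)$&$(3/4,1/4)$&$\alpha+\alpha^2/4$&$\alpha^2/4$\\
(c)&$0.6$&$(0,0)$&$(0,0)$&$(1,1)$&$1.3\alpha$&$\alpha(0.3-\beta)$\\ \hline
\end{tabular}
\end{center}
Fix $p$ and $i$. Write $(v,z,w)=(e^{p-1}_i,e^p_i,e^{p+1}_i)$, $h=h^p_i$, $r=(u^p-x^{p+1})_i$, $a=a_i$, $b=b_i$, and
\[
l_\pm=\frac{\omega\pm a}{2},\qquad s_+=1+l_+,\qquad s_-=l_--\beta,\qquad L=l_+(w-z)+l_-(z-v).
\]
By \eqref{uh},
\[
h=P+r,\qquad\text{where }P:=w+\gamma z+\beta v,
\]
and $r=0$ when $\pi_+=1$. Define
\[
c_i=\begin{cases}
h^2+2hL-b(w-z)^2-\lambda^2z^2+\lambda r^2,&i\in S,\\
\chi_ih^2+2hL-b(w-z)^2-\alpha^2z^2,&i\notin S.
\end{cases}
\]
For $i\in S$ put
\[
\Phi_i^p=d^2\alpha(s_+z^2+s_-v^2)+\varphi(z-v)^2,\qquad
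2\varphi=d^2(1+\omega-\beta)(1+\beta+a-\alpha)-\omega a-b .
\]
For $i\notin S$ put
\[
\Phi_i^p=0,\quad Fz^2,\quad\Lambda v^2,\quad\alpha(s_+z^2+s_-v^2)
\qquad\text{if }\pi_-\pi_0=00,\ 01,\ 10,\ 11,\text{ respectively}.
\]
Thus $\Phi_i^{p+1}$ is given by the same formulas with $(z,w,\pi_0\pi_+)$ in place of $(v,z,\pi_-\pi_0)$.

\begin{Lem}\label{coord}
In each case of Theorem \ref{main}, $c_i\ge\Phi_i^{p+1}-\Phi_i^p$ for every $i$.
\end{Lem}

\begin{proof}
Let $X=w-z$ and $Y=z-v$, so that $P+L=\alpha z+s_+X+s_-Y$. Since $w^2-z^2=2zX+X^2$ and $z^2-v^2=2zY-Y^2$, for every real $\kappa$ we have
\begin{equation}\label{ident}
\kappa\big[(P+L)^2-\alpha^2z^2\big]-L^2-bX^2
=\kappa\alpha\big[s_+(w^2-z^2)+s_-(z^2-v^2)\big]+Q_\kappa(X,Y),
\end{equation}
where
\[
Q_\kappa=\big[\kappa s_+(s_+-\alpha)-l_+^2-b,\ \ \kappa s_+s_--l_+l_-,\ \ \kappa s_-(s_-+\alpha)-l_-^2\big].
\]

\emph{Indices in $S$.} Minimizing over $h$ and using \eqref{lam} gives
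\[
h^2+2hL+\lambda(h-P)^2\ge d^2(P+L)^2-L^2 .
\]
By \eqref{ident} with $\kappa=d^2$, the residual $c_i+\Phi_i^p-\Phi_i^{p+1}$ is therefore at least
\[
Q_{d^2}(X,Y)-\varphi(X^2-Y^2)=\tfrac14T_+(X+Y)^2+\tfrac14T_-(X-Y)^2,
\]
where
\begin{align*}
T_+&=d^2\big[(1+\omega-\beta)^2-\alpha(1+\beta+a)\big]-\omega^2-b,\\
T_-&=d^2(1+\beta+a)(1+\beta+a-\alpha)-a^2-b .
\end{align*}
We check that $T_\pm\ge0$.

In case (a), $T_+=1.04592\,d^2-0.4116$ and $T_-=0.14152\,d^2-0.0552$. Both are positive because $d^2>0.394$.

In case (b), $T_-\ge0$ is clear. Using $\alpha^2(1-d^2)=d^2(1+\lambda)$ and $\lambda<0.62$, we get
\[
T_+=d^2\Big[(1-\beta)^2-2\alpha\beta-\frac{1+\lambda}{4}\Big]\ge d^2(0.7225-0.3-0.405)>0 .
\]

In case (c), $T_-=0$ and $T_+=5.2\,d^2(0.3-\beta)-0.36$. This is positive because $d^2>0.38$ for $\beta\in[0,0.1]$ and $d^2>0.41$ for $\beta\in[0.1,0.13]$.

\medskip
\emph{Indices outside $S$.} Here $v$, $z$ or $w$ vanishes whenever the corresponding letter of the pattern is $0$. For the pattern $000$ the residual is zero. If $\pi_+=1$, we substitute $h=P$, and for $111$ we apply \eqref{ident} with $\kappa=1$. For the remaining patterns we use $\chi_ih^2+2hL\ge-L^2/\chi_i$. This gives the following lower bounds for the residual:
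\begin{align*}
001:\quad&(\sigma_++2l_+-b-F)\,w^2,\\
100:\quad&(\Lambda-l_-^2/\sigma_-)\,v^2,\\
010:\quad&(F-\Lambda-\alpha^2-a^2-b)\,z^2,\\
101:\quad&[1+2l_+-b-F,\ \ l_+l_--s_+s_-,\ \ s_-^2-l_-^2+\Lambda](w,v),\\
011:\quad&[1+2l_+-b-\alpha s_+,\ \ \gamma s_+-a+b,\ \ \gamma^2-2a\gamma-\alpha^2-b+F-\alpha s_-](w,z),\\
110:\quad&[\alpha s_+-\alpha^2-a^2-b-\Lambda,\ \ -al_-,\ \ \alpha s_--l_-^2](z,v),\\
111:\quad&[1+2l_+-b-\alpha s_+,\ \ s_+s_--l_+l_-,\ \ s_-^2-l_-^2+\alpha s_-](X,Y).
\end{align*}
The exact values of the coefficients are listed below. In case (b) we abbreviate
\[
G=1-\frac\alpha2-\frac{\alpha^2}{4},\qquad B=s_--\frac{\alpha\beta}{4},\qquad H=4s_-^2+\beta\Big(\frac\alpha2-3\beta\Big),
\]
and in case (c) we write $Z=0.3-1.3\beta$.
\begin{center}\small
\begin{tabular}{|c|c|c|c|}
\hline
&(a)&(b)&(c)\\ \hline
001&$0$&$(1-\alpha)(3+\alpha)/4$&$Z$\\
100&$0$&$0$&$\Lambda-0.09$\\
010&$0.000156$&$\alpha-\alpha^2$&$0$\\
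101&$[0.25,\,-0.082,\,0.1596]$&$[G,\,-B,\,H+\alpha\beta]$&$[Z,-Z,Z]$\\
011&$[0.22096,\,-0.13896,\,0.11848]$&$[G,\,\gamma s_+,\,-\gamma(1+\beta)]$&$[Z,0,0]$\\
110&$[0.029196,\,-0.0352,\,0.07616]$&$[\alpha-\alpha^2,\,0,\,3\alpha^2/16-\alpha\beta]$&$[0,0,\Lambda-0.09]$\\
111&$[0.22096,\,0.082,\,0.09056]$&$[G,\,B,\,H]$&$[Z,Z,Z]$\\ \hline
\end{tabular}
\end{center}
Each form in column (a) has positive diagonal and positive determinant. In column (c), $Z>0$ and $\Lambda\ge0.17$. In column (b), the conditions $\alpha\le1$ and $\beta\le\alpha/6$ give $G\ge1/4$, $0\le B\le s_-$ and $H\ge4s_-^2$. This settles every row except $011$. In that row $\gamma\le0$, and the determinant is
\[
|\gamma|\,\alpha\Big[\Big(1+\frac\alpha4\Big)^2-(1+\beta)\Big(1+\frac{5\alpha}{16}\Big)\Big].
\]
It is nonnegative because $(1+\alpha/6)(1+5\alpha/16)=1+23\alpha/48+5\alpha^2/96\le(1+\alpha/4)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
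Let $D=\mathrm{diag}(a_i)$ and $4\varepsilon=\lambda^2-\alpha^2\delta^2>0$. Define
\[
\Gamma_p=\langle\alpha Ee^p,\ \omega e^{p-1}+D\Delta^p\rangle,\qquad
V_p=\sum_i\Phi_i^p-\lambda\|(x^p)_{\oS}\|^2+2\varepsilon\|e^{p-1}\|^2-\Gamma_p .
\]
By Lemma \ref{rip}(i), $|\Gamma_p|\le M\cE_p$ and $|V_p|\le M\cE_p$.

\emph{Step 1: decrease of $V_p$.} Let $\mathbf L=\frac12[\omega(e^{p+1}-e^{p-1})+D(\Delta^{p+1}-\Delta^p)]$. Its entries are the numbers $L$ above. By \eqref{lam},
\begin{equation}\label{sum}
\begin{aligned}
\sum_ic_i={}&\Big[\sum_i\chi_i(h^p_i)^2-\lambda^2\|e^p\|^2\Big]
+\lambda\Big[\|(u^p)_{S\setminus S^{p+1}}\|^2-\|(x^p)_{\oS}\|^2\Big]\\
&+\Big[2\langle h^p,\mathbf L\rangle-\sum_ib_i(\Delta_i^{p+1})^2\Big].
\end{aligned}
\end{equation}
The first and third brackets involve at most $4k$ entries of $h^p$. By Lemmas \ref{rip} and \ref{growth}, replacing $h^p$ by $\alpha Ee^p$ in these brackets changes them by at most $C\xi(\sqrt{\cE_p}+\xi)$. After the replacement, the first bracket is at most $-4\varepsilon\|e^p\|^2$ by \eqref{weights}. The second bracket is at most $\|(x^{p+1})_{\oS}\|^2-\|(x^p)_{\oS}\|^2$ by \eqref{thr}.

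For the third bracket, write $\Delta=\Delta^{p+1}$. The symmetry of $E$ gives
\[
2\langle\alpha Ee^p,\mathbf L\rangle=\Gamma_{p+1}-\Gamma_p-\langle\alpha E\Delta,D\Delta\rangle .
\]
In cases (b) and (c), $D=0$. In case (a),
\[
|\langle\alpha E\Delta,D\Delta\rangle|\le\lambda\|\Delta\|\,\|D\Delta\|\le2.5\|D\Delta\|^2+0.1\lambda^2\|\Delta\|^2\le\sum_ib_i\Delta_i^2,
\]
because $b_i=2.5a_i^2+0.0426$. So the third bracket is at most $\Gamma_{p+1}-\Gamma_p$. Combining these bounds with Lemma \ref{coord} yields
\begin{equation}\label{decr}
V_{p+1}\le V_p-2\varepsilon\cE_p+C\xi(\sqrt{\cE_p}+\xi)\le V_p-\varepsilon\cE_p+M\xi^2 .
\end{equation}

\emph{Step 2: $V_p\ge0$.} Keep $S$ and $x_S$ fixed. Then $V_p$, $\Gamma_p$ and $\cE_p$ are functions of the state $(x^{p-1},S^{p-1},x^p,S^p)$. Step 1 applies to every state, that is, to any two $k$-element sets with vectors supported on them.

For $t\in[0,1]$, let $V^{(t)}$ be the function $V$ with $t\Gamma$ in place of $\Gamma$. It is the function $V$ belonging to the matrix $A_t=(I-tE)^{1/2}$, whose RICs are $t$ times those of $A$. Apply \eqref{decr} to $A_t$ and the exact data $A_tx_S$. It shows that if $V^{(t)}\ge0$ on all states, then $V^{(t)}\ge\varepsilon\cE$ on all states. In that case $V^{(t')}\ge0$ on all states whenever $|t'-t|\le\varepsilon/M$. It therefore suffices to prove $V^{(0)}\ge0$.

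For $i\notin S$ we have $\Phi_i^p\ge\lambda z^2$, since $F,\alpha s_+\ge\alpha>\lambda$ and $\Lambda,s_-\ge0$. For $i\in S$ we have $\Phi^p_i\ge0$. Indeed, $\varphi\ge0$ in cases (b) and (c), while in case (a) $\varphi>-0.01$ and $d^2\alpha s_\pm>0.06$. Hence $V^{(0)}\ge0$, and so $V=V^{(1)}\ge0$.

Lemma \ref{seq} with $p_0=1$ now gives \eqref{bound} with $\tau=\sqrt{1-\varepsilon/M}$.
\end{proof}

\subsection{Guaranteed performance and finite convergence of HBHTP}

\begin{Thm}\label{main2}
Let $\alpha=1$, $\beta=0.1$ and $\delta_{3k}\le\delta<0.6$. Then the iterates of HBHTP satisfy \eqref{bound}, with $C$ and $\tau\in(0,1)$ depending only on $\delta$. If $x$ is $k$-sparse and $\nu=0$, then $x^p=x$ for all large $p$.
\end{Thm}

\begin{proof}
Let $p\ge2$, $q^p=A^T(y-Ax^p)$ and $R_p=\|y-Ax^p\|^2$. The pursuit step gives $(q^p)_{S^p}=0$. Moreover,
\[
h^p=e^p+q^p,\qquad E\Delta^{p+1}=\Delta^{p+1}+q^{p+1}-q^p,\qquad R_p-R_{p+1}=\langle q^p+q^{p+1},\Delta^{p+1}\rangle .
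\]
By Lemma \ref{rip}(i),
\begin{equation}\label{edge}
0.35\langle q^p+q^{p+1},\Delta^{p+1}\rangle+\tfrac18\Big[\|(E\Delta^{p+1})_{S^p\cup S^{p+1}}\|^2-0.36\|\Delta^{p+1}\|^2\Big]\le0.35(R_p-R_{p+1}).
\end{equation}
In this proof we write $(v,z,w)=(x_i^{p-1},x_i^p,x_i^{p+1})$, $s=(x_S)_i$ and $q=q_i^p$. Thus $u_i^p=1.1z-0.1v+q$, and $q=0$ when $\pi_0=1$. Set
\[
J_i^p=\begin{cases}0.08(z-v)^2,&\pi_-\pi_0=11,\\ [0.125,-0.3,0.08](q,v),&\pi_-\pi_0=10,\\ 0,&\pi_-=0,\end{cases}
\qquad
N_i^p=\begin{cases}[0.125,0.05,0.08](q,w),&\pi_0\pi_+=01,\\ 0,&\text{otherwise}.\end{cases}
\]
Evaluating coordinate by coordinate shows that the left side of \eqref{edge} equals $\sum_i(N_i^p+J_i^{p+1})$. Take $(\sigma_+,\sigma_-)=(7/8,1/8)$, and define
\[
c_i=\chi_i(z-s+q)^2-0.36(z-s)^2+J_i^p+N_i^p+0.64\,\iota_i\,(u_i^p)^2,
\]
where $\iota_i=1$ on $S\setminus S^{p+1}$, $\iota_i=-1$ on $S^{p+1}\setminus S$, and $\iota_i=0$ elsewhere. Let $4\varepsilon=0.36-\delta^2$. From \eqref{thr}, \eqref{weights}, \eqref{edge} and Lemma \ref{rip}(ii) we obtain
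\begin{equation}\label{sum2}
\sum_ic_i\le-4\varepsilon\|e^p\|^2+\sum_i(J_i^p-J_i^{p+1})+0.35(R_p-R_{p+1})+C\xi(\|e^p\|+\xi).
\end{equation}

Define $\Phi_i^p$ by the following table.
\begin{center}\small
\begin{tabular}{|c|c|c|c|c|}
\hline
$\pi_-\pi_0$&00&01&10&11\\ \hline
$i\notin S$&$0$&$0.0704z^2$&$0.32v^2$&$-0.064v^2$\\
$i\in S$&$0.12s^2$&$0.7(z-0.82s)^2-0.64(z-s)^2$&$0.1v^2+0.31vs+0.08s^2$&$0$\\ \hline
\end{tabular}
\end{center}
We claim that the residual $c_i+\Phi_i^p-\Phi_i^{p+1}$ is nonnegative. For $i\notin S$ we have $s=0$, and the residual equals
\begin{align*}
000,\ 011:\quad&0,&010:\quad&0.3904z^2,\\
001:\quad&[0.36,0.05,0.0096](q,w),&110:\quad&[0.4,-0.08,0.016](z,v),\\
100:\quad&[0.25,-0.3,0.4](q,v),&111:\quad&0.0096(z-v)^2,
\end{align*}
and $[0.36,0.05,0.0096](q,w)+[0.25,-0.236,0.3936](q,v)$ for the pattern $101$. All these forms are nonnegative. For $i\in S$ the residual equals
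\begin{align*}
000:\quad&[1.64,-1,0.64](q,s),\\
010:\quad&[1.3744,-0.729,0.39068](z,s),\\
011:\quad&0.7(z-0.82s)^2,\\
111:\quad&0.64(z-s)^2+0.08(z-v)^2,\\
110:\quad&0.08(z-v)^2+0.64(1.1z-0.1v)^2+[0.54,-0.795,0.56](z,s),\\
001:\quad&1.125q^2-2q(s-0.05w)+[0.02,-0.066,0.92932](w,s),\\
100:\quad&1.765q^2-2q(s+0.364v)+[0.1864,0.155,0.6](v,s),\\
101:\quad&1.25q^2-2q(s+0.3v-0.05w)+0.18v^2+0.31vs+[0.02,-0.066,0.88932](w,s).
\end{align*}
The first four are nonnegative. In row $110$, the sum of the first two terms has minimum $16z^2/27\ge0.59z^2$ over $v$. In the last three rows we minimize over $q$, using $1/1.125<0.89$ and $1/1.765<0.57$. The last four rows are then bounded below by the nonnegative forms
\begin{align*}
110:\quad&[1.13,-0.795,0.56](z,s),\\
001:\quad&[0.017775,-0.0215,0.03932](w,s),\\
100:\quad&[0.11,-0.05248,0.03](v,s),\\
101:\quad&0.018\big(w+\tfrac23v-\tfrac{13}{9}s\big)^2+\big[0.1,-\tfrac{203}{3000},0.05\big](v,s).
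\end{align*}
This proves the claim.

Now put $V_p=\sum_i(\Phi_i^p+J_i^p)+0.35R_p+2\varepsilon\|e^{p-1}\|^2$. The claim and \eqref{sum2} give the second inequality of \eqref{seq1}. The value $s$ occurs in $\Phi_i^p$ only when $s=-e_i^p$ or $s=-e_i^{p-1}$. Together with Lemma \ref{rip}, this gives the first inequality of \eqref{seq1}.

For $p\ge2$, the point $x^p$ is determined by $S^p$, since $\delta_k<1$. So $x^p$ and $V_p$ take finitely many values, and $V_p$ is bounded below. Lemma \ref{seq} with $p_0=2$, and Lemma \ref{growth} with $p=1$, now yield \eqref{bound}. If $x$ is $k$-sparse and $\nu=0$, then $x^p\to x$ within a finite set, so $x^p=x$ eventually.
\end{proof}

\begin{rem}\emph{The stepsize need not be tuned exactly. Replacing $(A,y,\alpha)$ by $(cA,cy,\alpha/c^2)$ leaves the iterates unchanged. Hence, for $\beta=0.1$, Theorems \ref{main}(a) and \ref{main2} give \eqref{bound} whenever $\delta_{3k}<1$ and
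\[
\frac{0.386}{1-\delta_{3k}}\le\alpha\le\frac{1.69}{1+\delta_{3k}}\quad\text{(HBHT)},\qquad
\frac{0.4}{1-\delta_{3k}}<\alpha<\frac{1.6}{1+\delta_{3k}}\quad\text{(HBHTP)}.
\]
For the same $\beta$, the numerators in \eqref{old} are about $0.582$ and $1.618$. On the other hand, the theorems of \cite{SZZM} have explicit rates and cover some larger values of $\beta$ when $\delta_{3k}$ is small. We have not optimized $C$ and $\tau$.}
\end{rem}

\section{Stability of HBHT and HBHTP}\label{sec4}

Let $k\ge2$, $j=\lfloor k/2\rfloor$ and $\sigma_j(x)_1=\min\{\|x-z\|_1:\|z\|_0\le j\}$. Lemma 4.2 of \cite{SZZM} states that if $x'$ is $k$-sparse and $\|x_S-x'\|\le\phi\|\nu'\|+\zeta$ with $\phi>0$ and $\zeta\ge0$, then
\[
\|x-x'\|\le\frac{1+2\phi\sqrt{1+\delta_j}}{2\sqrt j}\,\sigma_j(x)_1+\phi\|\nu\|+\zeta .
\]
Applying it to \eqref{bound} extends the stability results of \cite{SZZM} to the new ranges.

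\begin{Cor}
Let $k\ge2$ and $x^0=x^1=0$. Under the hypotheses of Theorem \ref{main} for HBHT, or of Theorem \ref{main2} for HBHTP,
\[
\|x-x^p\|\le C\Big(\frac{\sigma_j(x)_1}{\sqrt j}+\|\nu\|+\tau^{p-1}\|x\|\Big).
\]
\end{Cor}

\section{Tightness of the bounds}\label{sec5}

We say that an algorithm \emph{fails} on $(A,k)$ if there are $k$-sparse vectors $x,x^0,x^1$ such that, with $y=Ax$, its iterates do not converge to $x$ however ties are broken. The initial points are thus arbitrary $k$-sparse vectors, as in Theorems \ref{main} and \ref{main2}.

The matrices below are square. To make them underdetermined, take the direct sum with an $(N-1)\times N$ matrix whose Gram matrix is $I-\frac1N\mathbf 1\mathbf 1^T$. For large $N$ this preserves the bounds on $\delta_{3k}$ and $\delta_{4k}$, and the added coordinates of the iterates stay zero.

\subsection{Upper limits for HBHT}

\begin{Thm}\label{upper}
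Let $\alpha>0$, $\beta\ge0$ and $0<\delta<1$.
\begin{itemize}
\item[(i)] If $\delta>d(\min\{\alpha,1+\beta\})$, then HBHT fails on some $(A,k)$ with $\delta_{4k}\le\delta$.
\item[(ii)] If $\delta>\sqrt{2/5}$, then HBHT fails on some $(A,k)$ with $\delta_{3k}\le\delta$.
\end{itemize}
\end{Thm}

\begin{proof}
Put $\ell=\alpha(1+\delta)$. For $n=k=1$, $A=\sqrt{1+\delta}$ and $x=0$, the iteration is
\[
x^{p+1}=(1+\beta-\ell)x^p-\beta x^{p-1}.
\]
If $\beta\ge1$ or $\ell\ge2(1+\beta)$, its characteristic polynomial has a root of modulus at least one, and HBHT fails. From now on assume $\beta<1$ and $\ell<2(1+\beta)$.

\medskip
(i) Let $\alpha_0=\min\{\alpha,1+\beta\}$, and choose $t\in(0,1)$ with $\alpha_0(1-\delta^2)\le t\delta$. For $\mu\in(\alpha\delta,\alpha]$ put $b_\mu=t\mu/(\mu^2-\alpha^2\delta^2)$. Then
\[
(t-\mu b_\mu)^2-\alpha^2\delta^2b_\mu^2=-\frac{t^2\alpha^2\delta^2}{\mu^2-\alpha^2\delta^2}\le-\frac{t^2\delta^2}{1-\delta^2}\le-\alpha_0^2(1-\delta^2),
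\]
and hence
\begin{equation}\label{interp}
(t-\mu b_\mu)^2+\alpha_0^2\le\alpha^2\delta^2(b_\mu^2+1).
\end{equation}
Whenever $\|g\|\le\delta\|f\|$, a scaled reflection gives a symmetric matrix of norm at most $\delta$ that maps $f$ to $g$. By \eqref{interp}, there is thus a symmetric $2\times2$ matrix $E_+$ with $\|E_+\|\le\delta$ and
\[
\alpha E_+f_+=(t-\alpha b_\alpha,\ \alpha_0),\qquad f_+=(-b_\alpha,1).
\]

\emph{A fixed point.} Suppose that $\alpha\le1+\beta$. Take $k=1$, $A=(I-E_+)^{1/2}$, $x=(b_\alpha,0)$ and $x^0=x^1=(0,1)$. By \eqref{uh}, $u^1=(t,1)$, so the iterates never move.

\emph{A cycle of length two.} Suppose that $\alpha>1+\beta$. Then $\gamma=\alpha-\alpha_0>0$, and $\mu:=\alpha_0-\gamma$ lies in $(\alpha\delta,\alpha_0)$ because $\ell<2\alpha_0$. By \eqref{interp}, there is a symmetric $E_-$ with $\|E_-\|\le\delta$ and
\[
\alpha E_-f_-=(t-\mu b_\mu,\ -\alpha_0),\qquad f_-=(b_\mu,1).
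\]
On $\mathbb R^2\times\mathbb R^2$ define $E(f,\pm f)=(E_\pm f,\pm E_\pm f)$. This matrix is symmetric and has norm at most $\delta$. Take $k=2$, $A=(I-E)^{1/2}$ and $x=((s,0),(s,0))$ with $s=(b_\alpha+b_\mu)/2$.

If $x^{p-1}=(0,f_-)$ and $x^p=(f_-,0)$, then
\[
e^p=\tfrac12(f_+,f_+)+\tfrac12(f_-,-f_-),\qquad e^{p-1}=\tfrac12(f_+,f_+)-\tfrac12(f_-,-f_-).
\]
Since $\alpha E_+f_+-\alpha f_+=\alpha E_-f_-+\mu f_-=(t,-\gamma)$, equation \eqref{uh} gives
\[
u^p=x^{p-1}+\alpha Ee^p-\gamma e^p-\alpha_0e^{p-1}=\big((t,-\gamma),\,(b_\mu,1)\big).
\]
Here
\[
b_\mu\ge\frac{t}{\alpha_0(1-\delta^2)}\ge\frac1\delta>1,\qquad \gamma<\alpha_0\frac{1-\delta}{1+\delta}<\frac{\delta}{(1+\delta)^2}<1 .
\]
So $x^{p+1}=x^{p-1}$. The instance is invariant under exchange of the two blocks, and hence the iterates alternate forever.

\medskip
(ii) By (i) we may assume $\beta>0$ and $d(\alpha)\ge\delta$. The latter means $\ell\ge\theta:=\delta/(1-\delta)$, and $\theta>1.72$. Since
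\[
2\delta(2\theta+\theta^2)-(1+\delta)(\theta^2+2)=\frac{5\delta^2-2}{1-\delta}>0,
\]
there is $t\in(0.9,1)$ such that
\begin{equation}\label{tcond}
(1+\delta)(\theta^2+2)\le2\delta(\ell+t\theta+\theta^2).
\end{equation}
Let $k=1$ and
\[
f=(-\theta,1,1,1),\qquad s=\frac{t+\theta}{\ell},\qquad x=(s,0,0,0),\qquad\rho_0=\frac1{1+\theta s}=\frac{\ell}{\ell+t\theta+\theta^2}.
\]
For $0<\rho\le\rho_0$, the matrix $\ell I-\rho ff^T$ is positive definite, because $\ell+t\theta>3$. Choose $A$ so that $\alpha A^TA$ equals this matrix. Its $3\times3$ principal submatrices have eigenvalues in $[\ell-\rho(\theta^2+2),\,\ell]$. By \eqref{tcond}, $\rho(\theta^2+2)\le2\alpha\delta$. Therefore $\delta_3\le\delta$.

Let $\mathbf i_j$ be the $j$th unit vector and $g(z)=\rho(\theta s+z)$. If $x^p=z\mathbf i_j$ with $j\ge2$, then
\[
\alpha A^T(y-Ax^p)=-\ell e^p+g(z)f,
\]
and the first entry of this vector is $t+\theta(1-g(z))$.

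\emph{A cycle of length three.} Suppose that $\ell>1+\beta$. Take $\rho=\rho_0$, so that $g(1)=1$. From $(x^{p-1},x^p)=(\mathbf i_2,\mathbf i_3)$ we get
\[
u^p=(t,\ 1-\beta,\ 2+\beta-\ell,\ 1).
\]
The first three entries have modulus less than one, so $x^{p+1}=\mathbf i_4$. By symmetry, the iterates cycle through $\mathbf i_2,\mathbf i_3,\mathbf i_4$.

\emph{A cycle of length four.} Suppose that $\ell\le1+\beta$. Then $\beta>0.72$ and $c:=1+\beta-\ell\in[0,0.28)$. Delete the fourth coordinate from $f$ and $x$. By the intermediate value theorem, there is $\rho\in(0,\rho_0]$ such that $z:=1+c/(1+\rho)$ satisfies $g(z)=1$. Then $g(1)=1-\rho(z-1)=z-c$, and
\begin{align*}
(x^{p-1},x^p)=(z\mathbf i_2,\mathbf i_3)\ &\Longrightarrow\ u^p=\big(t+\theta\rho(z-1),\ (1-\beta)z-c,\ z\big),\\
(x^{p-1},x^p)=(\mathbf i_3,z\mathbf i_3)\ &\Longrightarrow\ u^p=\big(t,\ 1,\ 1-\beta+cz\big).
\end{align*}
We have $\theta\rho<1$, because $\ell<2<t+\theta$. Also $1\le z<1.28$ and $cz<\beta$. So the next iterate is $z\mathbf i_3$ in the first line and $\mathbf i_2$ in the second. By symmetry, the iterates cycle through $\mathbf i_3,z\mathbf i_3,\mathbf i_2,z\mathbf i_2$.
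\end{proof}

For $j\in\{3,4\}$, let $\delta_j^*(\alpha,\beta)$ be the supremum of all $\delta\ge0$ with the following property: whenever $\delta_{jk}<\delta$, HBHT converges to every $k$-sparse signal from exact data and any $k$-sparse initial points. Theorems \ref{main} and \ref{upper} give the following.

\begin{Cor}
In cases (a) and (b) of Theorem \ref{main}, $\delta_3^*(\alpha,\beta)=d(\alpha)$. For every $\beta\in[0,0.13]$,
\[
\max_{\alpha>0}\delta_4^*(\alpha,\beta)=d(1+\beta).
\]
Moreover,
\[
\sup_{\alpha>0}\delta_3^*(\alpha,0)\le d(1)<0.6282<\sup_{\alpha>0,\ \beta\ge0}\delta_3^*(\alpha,\beta)\le\sqrt{2/5}<0.6325 .
\]
\end{Cor}

\subsection{Upper limits for HBHTP}

\begin{Thm}\label{upper2}
Let $\alpha>0$, $\beta\ge0$ and $\delta<1$. If $\delta>(3-\sqrt3)/2$, or if $\beta=0$ and $\delta>2-\sqrt2$, then HBHTP fails on some $(A,k)$ with $\delta_{4k}\le\delta$.
\end{Thm}

\begin{proof}
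Take $k=3$ in the first case and $k=2$ in the second, and let $n=k+1$. In both cases $\delta>\sqrt k(1-\delta)$, so there is $z\in(0,\sqrt k)$ with $\delta z\ge k(1-\delta)$. Put
\[
f=(-1,\dots,-1,\sqrt k),\qquad x=(1+z,\dots,1+z,0),\qquad A^TA=(1+\delta)\Big(I-\frac{ff^T}{2k+z}\Big).
\]
The eigenvalues of $A^TA$ are $1+\delta$ and $(1+\delta)z/(2k+z)\ge1-\delta$.

For $1\le j\le k$ let $\hat x^{(j)}=x+f-z\mathbf i_j$. Its $j$th entry is $0$, its last entry is $\sqrt k$, and its other entries equal $z$. Since $A^TA(x-\hat x^{(j)})=(1+\delta)z\mathbf i_j$, it is the least squares solution on the complement of $\{j\}$.

Suppose that $x^{p-1}$ and $x^p$ are among these points. Then $u^p_{k+1}=\sqrt k$. If $k=3$, some index $i\le k$ lies in both supports, and $u_i^p=z$. If $k=2$ and $\beta=0$, then $u_i^p=z$ for the index $i\le2$ in the support of $x^p$. Exactly one index is discarded, and it is not $k+1$ because $z<\sqrt k$. So $x^{p+1}$ is again one of the points $\hat x^{(j)}$.
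\end{proof}

\begin{rem}\emph{Table \ref{tab} collects the bounds. The column $\beta=0$ serves as a benchmark: each new guarantee exceeds it, so the gain is due to the momentum term.}
\end{rem}

\begin{table}[htbp]
\centering
\caption{Bounds on the restricted isometry constant}\label{tab}
\vspace{0.2cm}
\begin{tabular}{|l|c|c|c|c|}
\hline
&Guarantee in \cite{SZZM}&Upper limit, $\beta=0$&New guarantee&Upper limit\\ \hline
HBHT, $\delta_{3k}$&$0.618$&$0.618$&$\mathbf{0.628}$&$0.633$ (all $\alpha,\beta$)\\
HBHT, $\delta_{4k}$&$0.618$&$0.618$&$\mathbf{0.651}$&$d(1.13)$ (all $\alpha$; $\beta\le0.13$)\\
HBHTP, $\delta_{3k}$&$0.577$&$0.586$&$\mathbf{0.600}$&$0.634$ (all $\alpha,\beta$)\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec6}

With a small momentum parameter, HBHT and HBHTP recover sparse signals under restricted isometry conditions that are insufficient for IHT and HTP with any constant stepsize. The bounds for HBHT are exact for the stated parameters. At order $4k$ they are also optimal over all stepsizes for each $\beta\le0.13$. We have not determined the best constants of order $3k$ over all pairs $(\alpha,\beta)$. They lie in $(0.6282,\sqrt{2/5}\,]$ for HBHT and in $[0.6,(3-\sqrt3)/2]$ for HBHTP.

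\end{document}
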